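# Cross-Validating the Sparse HP Filter: Finding Kinks That Are Not There

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sparse Hodrick–Prescott (HP) filter of Lee, Liao, Seo and Shin when its two tuning parameters are chosen by leave-one-out cross-validation. The errors are i.i.d. Gaussian, and the trend is any fixed continuous, piecewise $C^2$ function of rescaled time. The tuning grid grows with the sample size $T$: it contains the kink budgets up to $T^{1/3}$ and the dyadic penalties up to $T^a$ for some $a>2$. We prove that for every $\varepsilon>0$, with probability tending to one, the selected fit has at least $T^{1/3-\varepsilon}$ kinks, its mean squared error is at least $T^{-2/3-\varepsilon}$, and the total absolute error of its growth rates is at least $T^{-\varepsilon}$. This holds even when the trend is a straight line. The cross-validated filter is therefore polynomially less accurate than a suitably tuned ordinary HP filter. The results are lower bounds and do not cover small fixed grids.

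## 1 Introduction

Piecewise linear trends are popular because their kinks can be read as dates on which something changed. Kim, Koh, Boyd and Gorinevsky (2009) obtained such trends from an $\ell_1$ penalty; Fearnhead, Maidstone and Letchford (2019) used an $\ell_0$ penalty; Shen, Han and Han (2022) found the minimax rates of estimation.

Lee, Liao, Seo and Shin (2021, LLSS hereafter) added a bound $\kappa$ on the number of kinks to the filter of Hodrick and Prescott (1997), whose penalty weight is $\lambda$. They selected $(\kappa,\lambda)$ by leave-one-out cross-validation (LOOCV), matched the resulting kinks to events in the COVID-19 pandemic, and proposed the fitted growth rates for surveillance. Their theory gives risk consistency under conditions on the tuning parameters. It leaves kink selection open and does not treat LOOCV.

There are reasons to trust LOOCV. It is asymptotically optimal for many families of linear estimators (Li, 1987; Andrews, 1991), and it is risk consistent for the lasso under design conditions (Homrighausen and McDonald, 2014). In regular parametric problems it behaves like AIC (Stone, 1977), so it may select too large a model (Shao, 1993) but retains the parametric rate.

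There are also warnings. Breiman (1996) found in simulations that LOOCV tunes subset selection poorly, and attributed this to instability. Tibshirani (2015) and Mikkelsen and Hansen (2018) showed that the discontinuities created by a model search carry degrees of freedom. For jumps in a mean, Zou, Wang and Li (2020) studied two-fold cross-validation, and Pein and Shah (2021) proved that squared-error cross-validation can misjudge the number of changes. The latter failures come from badly predicted observations next to large jumps. A continuous trend has no such observations.

This paper asks whether the kinks and growth rates selected by LOOCV can be trusted when the grid is allowed to grow. Under the conditions in the abstract, they cannot. LOOCV reports at least $T^{1/3-\varepsilon}$ kinks, and the growth rates converge at no polynomial rate. The failure occurs at every trend in our class.

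The main difficulty is that kinks can slide. Moving a kink by one date barely changes the objective, so we cannot expect the selected kink set to survive the deletion of an observation. We show instead that LOOCV typically encounters only small discontinuities of the filter. We then prove, using a fractional Sobolev norm, that small discontinuities carry a negligible share of the degrees of freedom.

Section 2 sets out the model and the filter. Section 3 explains the exponent informally. Section 4 states the results and Section 5 proves them. Section 6 concludes, and the appendix gives two benchmarks. One caveat is in order. LLSS used $\kappa\in\{2,3,4\}$ and $\lambda\le32$ with about one hundred observations. Our results are asymptotic and concern much larger grids. They contradict neither the empirical findings nor the consistency result of LLSS.

## 2 A Trend Model and the Sparse HP Filter

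### 2.1 The Model

**Assumption 1 (Trend plus Gaussian Error).** We observe $y_t=f_{0,t}+u_t$ for $t=1,\dots,T$. The $u_t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$ fixed, and $f_{0,t}=F(t/T)$. The function $F$ is fixed and continuous. It is $C^2$ on each closed interval of a partition $0=x_0<x_1<\dots<x_{J+1}=1$, where $J\ge0$.

Write $\|\cdot\|$ for the Euclidean norm. Let $(Df)_t=f_{t-1}-2f_t+f_{t+1}$ for $2\le t\le T-1$. A kink of $f$ is a date with $(Df)_t\neq0$, and $\mathbb F_\kappa$ is the set of vectors with at most $\kappa$ kinks. The sparse HP filter $\hat f$ minimizes
$$Q_y(f)=\|y-f\|^2+\lambda\|Df\|^2\quad\text{over }\mathbb F_\kappa .$$
We do not impose the auxiliary box constraints that LLSS use for computation. The choice $\kappa=T-2$ gives the ordinary HP filter.

### 2.2 Selection of Tuning Parameters

Let $\hat f^{(t)}$ minimize $Q_y(f)-(y_t-f_t)^2$ over $\mathbb F_\kappa$, with ties broken measurably and without using $y_t$. Put
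$$\mathrm{CV}(\kappa,\lambda)=\sum_t(y_t-\hat f^{(t)}_t)^2,\qquad \mathrm{RSS}(\kappa,\lambda)=\|y-\hat f\|^2 .$$
The cross-validated filter $\hat f_{\rm CV}$ is the filter at any minimizer of CV over a finite nonrandom grid $\mathcal K\times\mathcal L$.

**Assumption 2 (Growing Grid).** For a fixed $\alpha\in(3/10,1/3)$ and all large $T$, the set $\mathcal K$ contains $\{2,\dots,\lfloor T^\alpha\rfloor\}$, and $\mathcal L\subset[0,\infty)$ contains a point of $[T^{3-3\alpha},2T^{3-3\alpha}]$.

The grid may contain any other points. These penalties are moderate for HP filtering. The benchmark in the appendix uses $\lambda\asymp T^3$, and the frequency adjustment of Ravn and Uhlig (2002) corresponds to $\lambda\asymp T^4$ over a fixed time span.

We record two standard facts. The second is the leave-one-out lemma of Craven and Wahba (1979). Let $y^{(t)}$ be $y$ with $y_t$ replaced by $\hat f_t^{(t)}$.

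**Lemma 2.1.** *For every $(\kappa,\lambda)$, we have $\mathrm{CV}\ge\mathrm{RSS}$, and $\hat f^{(t)}$ minimizes $Q_{y^{(t)}}$ over $\mathbb F_\kappa$.*

*Proof.* Adding the optimality inequalities for $\hat f$ and $\hat f^{(t)}$ gives $(y_t-\hat f_t)^2\le(y_t-\hat f_t^{(t)})^2$. Next, $Q_{y^{(t)}}$ is the leave-one-out objective plus a square that vanishes at $\hat f^{(t)}$. ∎

## 3 A First Look at the Criterion

This section is heuristic and is not used in the proofs.

A bump of width $h$ and unit norm has kinks of size $h^{-3/2}$. The penalty $\lambda=h^3$ therefore suppresses narrower bumps and leaves about $T/h$ places where the filter can fit noise. If $\kappa\ll T/h$, the filter takes only the best places, and its gain per kink diverges.

The last bump accepted beats the first bump rejected by a margin of about $1/\kappa$. Deleting an observation changes the value of a bump by about $h^{-1/2}$. If $\kappa\ll\sqrt h$, all leave-one-out fits keep the same bumps, and LOOCV charges only a constant per kink.

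The two restrictions on $\kappa$ meet at $h=T^{2/3}$ and $\kappa=T^{1/3}$. There the spurious slopes have size $1/T$, the same order as the true slopes.

## 4 Main Results

Write $L=\log T$ and $\nabla f_t=f_{t+1}-f_t$. When $f$ is a log contact rate, $\nabla f$ is its logarithmic growth rate.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. With probability tending to one:*

1. *$\hat f_{\rm CV}$ has at least $T^\alpha/L^3$ kinks;*
2. *$T^{-1}\|\hat f_{\rm CV}-f_0\|^2\ge T^{\alpha-1}/L^7$;*
3. *$\|\nabla\hat f_{\rm CV}-\nabla f_0\|_1\ge T^{-(1-3\alpha)/2}/L^3$.*

Taking $\alpha$ close to $1/3$ gives the following.

**Corollary 4.2.** *Let Assumption 1 hold. Suppose that $\mathcal K\supseteq\{2,\dots,\lfloor T^{1/3}\rfloor\}$ and that $\mathcal L$ contains all powers of two in $[1,T^a]$ for some fixed $a>2$. For every $\varepsilon>0$, with probability tending to one, the three quantities above are at least $T^{1/3-\varepsilon}$, $T^{-2/3-\varepsilon}$ and $T^{-\varepsilon}$, respectively.*

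For comparison, the ordinary HP filter with $\lambda\asymp T^3$ has mean squared error $O_P(T^{-3/4})$. If $F$ is piecewise linear, a suitably tuned sparse HP filter has mean squared error $O_P(L/T)$ and growth-rate error $O_P(T^{-1/3}\sqrt L)$; see the appendix. Reporting zero growth at every date has error $\|\nabla f_0\|_1=O(1)$. LOOCV does not improve on this by any power of $T$.

The theorem rests on the next result. Let $K=\lfloor T^\alpha/L\rfloor$.

**Proposition 4.3.** *Under Assumptions 1 and 2, there are a constant $c>0$ and a nonrandom sequence of grid points $(\kappa,\lambda)$ with $K/2\le\kappa\le K$ such that*
$$\mathrm{CV}-\mathrm{RSS}=O_P(K),\qquad \mathbb P\{\mathrm{RSS}\le\|u\|^2-cK\log L\}\to1 .$$

Since $\hat f^{(t)}$ is independent of $u_t$, we always have $\mathbb E\,\mathrm{CV}\ge\mathbb E\|u\|^2$. At these grid points, that inequality is sustained by samples whose probability tends to zero.

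## 5 Theory

By rescaling, let $\sigma=1$. Throughout, $T$ is large. We write $a\lesssim b$ if $a\le Cb$, and $a\prec b$ (or $b\succ a$) if $a\le T^{o(1)}b$. The constant and the $o(1)$ are nonrandom and depend only on $F$ and $\alpha$. The notation $\|v\|_I$ denotes the norm of the restriction of $v$ to $I$.

In Sections 5.1–5.6, $\lambda$ is the point in Assumption 2, and
$$h=\lceil\lambda^{1/3}\rceil\asymp T^{1-\alpha},\qquad T/h\asymp KL,\qquad \|v\|_\lambda^2=\|v\|^2+\lambda\|Dv\|^2 .$$
For a fit $f$ we write $e=f-f_0$.

### 5.1 Preliminary Bounds

For a sequence $X$, let $\Delta X_t=X_{t-1}-2X_t+X_{t+1}$. If $X$ vanishes outside $\{2,\dots,T-1\}$, then $\langle\Delta X,v\rangle=\langle X,Dv\rangle$. On an interval $I$ of $\ell\ge2$ dates, comparison with a linear function gives
$$\ell^{-1}\max_I|X|+\max_I|\nabla X|\lesssim\ell^{-3/2}\|X\|_I+\sum_I|\Delta X|,\tag{5.1}$$
where only differences formed within $I$ are used.

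Let $\Gamma=\Gamma(u)\ge1$ be the least number such that
$$|\langle u,v\rangle|\le\Gamma\sqrt{(k+1)L}\,\|v\|\quad\text{for all }k\ge0,\ v\in\mathbb F_k+\mathbb Rf_0 .\tag{5.2}$$
The set $\mathbb F_k+\mathbb Rf_0$ is a union of at most $T^k$ subspaces of dimension at most $k+3$. Chi-square tail bounds therefore give $\mathbb E\Gamma^2\lesssim1$ and $\mathbb P(\Gamma\le C_0)\to1$ for some constant $C_0$. Note that $\|u\|_\infty\le2\Gamma\sqrt L$.

Given an interval $I$ and an integer $2\le w\le|I|$, split $I$ into blocks with lengths in $[w,2w]$. Let $\tilde u$ be the blockwise least squares linear fit to $u$. Then $u-\tilde u=\Delta\tilde R$ on $I$, where $\tilde R$ vanishes at the ends of the blocks and outside $I$. A vector that is linear on an interval and zero elsewhere belongs to $\mathbb F_4$, so (5.2) yields
$$|\tilde u|\lesssim\Gamma\sqrt{L/w},\qquad|\nabla\tilde R|\lesssim\Gamma\sqrt{Lw},\qquad|\tilde R|\lesssim\Gamma\sqrt{Lw^3}.\tag{5.3}$$
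Summation by parts gives, for every $v$,
$$\Big|\sum_Iu_tv_t\Big|\lesssim\Gamma\sqrt L\Big(\sqrt{|I|/w}\,\|v\|+\min\{w^{3/2}\|Dv\|_1,\;w^{1/2}\|\nabla v\|_1\}\Big).\tag{5.4}$$

We have $|(Df_0)_t|\lesssim T^{-2}$ except at dates adjacent to some $Tx_j$, and $\|Df_0\|_1\lesssim1/T$. Let $\bar f$ interpolate $f_0$ linearly at those dates and on a grid of mesh of order $T^{4/5}$. It has at most $\bar k\asymp T^{1/5}$ kinks, and
$$\|D\bar f\|_1\lesssim1/T,\qquad\|\bar f-f_0\|^2+\lambda\|D\bar f\|^2\lesssim T^{1/5}.\tag{5.5}$$

**Lemma 5.1.** *If $f\in\mathbb F_K$ and $Q_y(f)\le Q_y(\bar f)+\frac12\|e\|^2+\|y-f\|_\infty^2$, then*
$$\|e\|^2+\lambda\|Df\|^2\lesssim\Gamma^2KL,\qquad\|De\|_1\lesssim\Gamma K\sqrt L\,h^{-3/2},\qquad\|e\|_\infty\lesssim\Gamma T^{-1/12}.$$

*Proof.* Let $\mathcal E=\|e\|^2+\lambda\|Df\|^2$. Then $\|De\|_1\le\sqrt{K\mathcal E/\lambda}+C/T$. Applying (5.1) with $\ell\asymp\sqrt T$ gives $\|e\|_\infty^2\lesssim(\mathcal E+1)T^{-1/2}$. By the hypothesis, (5.2) and (5.5),
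$$\mathcal E\lesssim\Gamma\sqrt{KL\mathcal E}+\Gamma^2T^{1/5}L+(\mathcal E+1)T^{-1/2}.$$
All three bounds follow. ∎

The lemma applies to full-sample and leave-one-out fits with budgets in $[K/2,K]$.

### 5.2 The Gain from Spurious Kinks

Define
$$V_k=\|u\|^2-\min_{\mathbb F_k}Q_y=\max_{f\in\mathbb F_k}\{2\langle u,e\rangle-\|e\|^2-\lambda\|Df\|^2\}.$$
We first bound $\mathbb EV_K$. For $f\in\mathbb F_K$, the vector $v=f-\bar f$ has at most $2K$ kinks. Use blocks with $w=\lfloor h/L\rfloor$, of which there are $O(KL^2)$. Then
$$\langle u,v\rangle=\langle u,\tilde v\rangle+\langle\tilde R,Dv\rangle,$$
where $\tilde v$ is the blockwise linear fit to $v$.

The vector $\tilde v$ is linear on each block containing a kink and on each run of the other blocks. It therefore lies in one of $(CL^2)^{2K}$ subspaces of dimension $O(K)$. Hence $\langle u,\tilde v\rangle\le\Xi\|v\|$ uniformly in $v$, where $\mathbb E\Xi^2\lesssim K\log L$. By (5.3), $|\langle\tilde R,Dv\rangle|\lesssim\Gamma\sqrt K\|v\|_\lambda$. Together with (5.5), these bounds give $\mathbb EV_K\lesssim K\log L$.

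Taking $f=\bar f$ shows that $\mathbb EV_{\lceil K/2\rceil}\ge-CT^{1/5}$. By the pigeonhole principle, some nonrandom $\kappa\in[K/2,K-5]$ satisfies
$$\mathbb E(V_{\kappa+5}-V_\kappa)\lesssim\log L.\tag{5.6}$$
We fix this $\kappa$ through Section 5.6.

Cut the sample into cells of $5h$ dates. Discard the remainder and the cells within distance one of some $Tx_j$, $1\le j\le J$. In the interior of cell $i$, place a unit vector $\psi_i$ with five kinks at spacing $h$, whose values at those kinks are proportional to $0,-1,2,-1,0$. It is orthogonal to linear vectors, and
$$\|D\psi_i\|_1\lesssim h^{-3/2},\qquad\|\psi_i\|_\lambda\lesssim1,\qquad|\langle f_0,\psi_i\rangle|\lesssim h^{5/2}/T^2\to0.$$
The variables $z_i=\langle u,\psi_i\rangle$ are i.i.d. standard normal. Consider the following conditions:

- (R1) $\Gamma\le\beta C_0$;
- (R2) more than $K$ cells have $z_i^2\ge(\log L)/\beta$;
- (R3) every run of $\lceil\exp\sqrt L\,\rceil$ consecutive cells contains one with $z_i^2\ge\sqrt L/\beta$;
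- (R4) $V_{\kappa+5}-V_\kappa\le\beta L^{1/3}$.

Call a data vector *regular* if they hold with $\beta=4$. Let $b_t=\hat f_t^{(t)}-f_{0,t}$.

**Lemma 5.2.** *With probability tending to one, $V_\kappa\ge cK\log L$, $\max_t|b_t|\le1$, and every vector on every segment $[y,y^{(t)}]$ is regular.*

*Proof.* The four conditions hold with $\beta=1$ with probability tending to one. The count in (R2) is binomial with mean of order $K\sqrt{L/\log L}$. Condition (R3) fails with probability at most $T\exp\{-\exp(0.4\sqrt L)\}$. Condition (R4) follows from (5.6) and Markov's inequality.

On this event, Lemma 5.1 gives $|b_t|\le1$. Moving along a segment then changes $u_t$ by at most $3C_0\sqrt L$. This changes $\Gamma$ by at most $3C_0$ and each $z_i$ by $o(1)$. By Lemma 5.1, it changes $V_\kappa$ and $V_{\kappa+5}$ by $O(\sqrt L\,T^{-1/12})$. The segments are therefore regular.

Finally, let $v=\sum z_i\psi_i$, with the sum over $\lfloor K/20\rfloor$ of the cells in (R2). For a small constant $c'>0$, the competitor $\bar f+c'v\in\mathbb F_\kappa$ gives $V_\kappa\ge c'\|v\|^2-O(T^{1/5}L)$. ∎

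### 5.3 What Leave-One-Out Fits See

We first show that the minimizer is well separated. The change of variables below follows the Alexandrov–Bakelman–Pucci method (see Caffarelli and Cabré, 1995). The conclusion is analogous to the isolation lemmas of discrete optimization (Beier and Vöcking, 2006).

**Lemma 5.3.** *Let $\delta=1/(KL^2)$. With probability $1-O(1/L)$,*
$$Q_y(f)-Q_y(\hat f)\ge\delta\|f-\hat f\|^2\quad\text{for all }f\in\mathbb F_\kappa .$$

*Proof.* Let $f^\delta=f_0+e^\delta(u)$ minimize $Q_y(f)-\delta\|f-f_0\|^2$ over $\mathbb F_\kappa$. At $y'=y+\delta e^\delta$, every feasible $f$ satisfies
$$Q_{y'}(f)-Q_{y'}(f^\delta)=Q_y(f)-Q_y(f^\delta)-2\delta\langle e^\delta,f-f^\delta\rangle\ge\delta\|f-f^\delta\|^2.$$
So the assertion holds whenever the noise lies in the image of the map $u\mapsto u+\delta e^\delta(u)$.

Off a null set, $e^\delta$ is piecewise affine and is the gradient of a convex function. The map is therefore injective, with Jacobian at least one. Its image has Gaussian measure at least
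$$\mathbb E\exp\{-\delta\langle u,e^\delta\rangle-\delta^2\|e^\delta\|^2/2\}\ge1-C\delta KL,$$
by (5.2) and Lemma 5.1. ∎

The minimizers of $Q_y$ are subgradients of the convex function
$$\Phi(y)=\max_{f\in\mathbb F_\kappa}\{\langle y,f\rangle-\|f\|_\lambda^2/2\}=\max_{|S|\le\kappa}y^\top A_Sy/2 .$$
Here $A_Sy$ is the fit with kinks restricted to $S$. The matrix $A_S$ is symmetric, has eigenvalues in $[0,1]$, and has rank at most $\kappa+2$.

Thus $\hat f(y)=A(y)y$, where $A(y)$ is constant on each of finitely many open semialgebraic sets that cover almost all of $\mathbb R^T$. At almost every point of a surface across which $\hat f$ jumps, its one-sided limits $f,f'$ are both minimizers. Write $d=f'-f$.

The distributional derivative of $\hat f$ is the Hessian of $\Phi$, so it is symmetric and positive semidefinite. Hence $d$ is normal to the surface, and the Hessian equals $A(y)\,dy$ plus $dd^\top/\|d\|$ times surface measure. Let $\pi$ be surface measure on the jump set, weighted by the density of $y$ and divided by $\|d\|$. Gaussian integration by parts, as in Mikkelsen and Hansen (2018, Theorem 2.4), gives
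$$\mathbb E\langle u,B(\hat f-f_0)\rangle=\mathbb E\operatorname{tr}(BA(y))+\int d^\top Bd\;\mathrm d\pi\ \ge\int d^\top Bd\;\mathrm d\pi\tag{5.7}$$
for every fixed positive semidefinite matrix $B$.

**Lemma 5.4.** *Let $\mathcal A_1,\dots,\mathcal A_T$ be Borel sets. Let $\mathcal G$ be an event on which $|b_t|\le1$ and $[y,y^{(t)}]\subset\mathcal A_t$ for all $t$. Then*
$$\mathbb E[1_{\mathcal G}(\mathrm{CV}-\mathrm{RSS})]\lesssim\kappa+2+\sum_t\int_{\mathcal A_t}d_t^2\,\mathrm d\pi .$$

*Proof.* Condition on all errors except $u_t$, which fixes $b_t$. Let $y(s)$ be the data vector with $u_t=s$, and let $\nu_t$ be the second derivative measure of $s\mapsto\Phi(y(s))$. By Lemma 2.1, $\hat f_t$ and $\hat f_t^{(t)}$ are subgradients of this function at $u_t$ and $b_t$, respectively. With $e=\hat f-f_0$, it follows that
$$(u_t-b_t)^2-(u_t-e_t)^2\le2|u_t-b_t|\,|e_t-b_t|\le2|u_t-b_t|\,\nu_t([b_t,u_t]),$$
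where $[b_t,u_t]$ is the closed interval between the two points.

Let $\phi$ be the standard normal density. For $|b|\le1$ and all $s$,
$$\mathbb E\big[|u_t-b|\,1\{s\in[b,u_t]\}\big]\lesssim\phi(s).$$
Indeed, for $s>b$ the left side equals $\phi(s)-b\,\mathbb P(u_t\ge s)$, and the Gaussian tail is $O(\phi(s))$ for $s\ge-1$. The case $s<b$ is symmetric, and $s=b$ is immediate.

The $t$-th contribution is therefore at most a constant times
$$\mathbb E\int1_{\mathcal A_t}(y(s))\,\phi(s)\,\nu_t(\mathrm ds).$$
By Fubini's theorem, this is the integral of the density of $y$ over $\mathcal A_t$ against the $(t,t)$ entry of the Hessian of $\Phi$. It is at most $\mathbb EA(y)_{tt}+\int_{\mathcal A_t}d_t^2\,\mathrm d\pi$. Sum over $t$. ∎

### 5.4 The Shape of an Optimal Fit

Let $f$ minimize $Q_y$ over $\mathbb F_\kappa$. Write $S$ for its kink set and $\mu=Df$. The residual is orthogonal to linear vectors, so $y-f=\Delta R$ for a sequence $R$ that vanishes outside $\{2,\dots,T-1\}$. For every $v$,
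$$Q_y(f+v)-Q_y(f)=\|v\|_\lambda^2-2\langle R-\lambda\mu,Dv\rangle.\tag{5.8}$$
In particular, $R=\lambda\mu$ on $S$.

Let $N_i$ be the set of dates within $ihL^2$ of some $Tx_j$, $1\le j\le J$. These sets are empty when $J=0$.

**Lemma 5.5.** *For every regular $y$ and every minimizer $f$:*

*(a) Consecutive points of $S\cup\{1,T\}$ are at distance $\prec h$.*

*(b) $|R_t|\prec h^{3/2}$ for all $t$, and $|R_t|\succ h^{3/2}$ for $t\in S$.*

*(c) If $t\notin N_1$, then $|S\cap[t-h,t+h]|\prec1$, $|e_t|\prec h^{-1/2}$ and $|\nabla R_t|\prec h^{1/2}$.*

*Proof.* (a) Suppose that cell $i$ contains no kink. Adding the best multiple of $\psi_i$ to $f$ shows that $V_{\kappa+5}-V_\kappa\gtrsim\langle y,\psi_i\rangle^2$. By (R4), each cell supplied by (R3) must therefore contain a kink.

(b) By (R2), some cell without kinks has $|\langle R,D\psi_i\rangle|=|\langle y,\psi_i\rangle|\ge1$. Thus $\max_{s\notin S}|R_s|\gtrsim h^{3/2}$. By (5.8), one more kink would lower the objective, so $|S|=\kappa$.

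Fix $\tau\in S$ and an interior date $s\notin S$. For $t\in\{\tau,s\}$, let $g_t$ be the tent with $(Dg_t)_t=1$ whose base ends at the neighbors of $t$ in $(S\setminus\{\tau\})\cup\{1,T\}$. By (a), $\|g_t\|_\lambda^2\le M$ for a nonrandom $M\prec h^3$. The vector $f-\mu_\tau g_\tau+xg_s$ is feasible for every real $x$. Hence (5.8) gives
$$0\le2M\mu_\tau^2+2Mx^2-2xR_s,\qquad\text{so}\qquad|R_s|\le2M|\mu_\tau|.$$
Maximizing over $s$ proves the lower bound on $S$.

Lemma 5.1 and $|S|=\kappa$ give $\min_S\mu_\tau^2\lesssim L/h^3$, which proves the upper bound off $S$. Any point of $S$ lies between two dates outside $S$ that are at most $K+1$ apart. Since $|\Delta R|\lesssim\sqrt L$ and $K^2\le h$, the upper bound extends to $S$.

(c) We use a weighted energy estimate. By (b) and (5.3), we can choose blocks of length $w\succ h$ on the whole sample so that $|\tilde R|\le\frac12\min_S|R|$. Put $Z=R-\tilde R$. Then
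$$|Z|\prec h^{3/2},\qquad\Delta Z=\tilde u-e,\qquad Z_\tau\mu_\tau\succ1\quad(\tau\in S).$$
Let $\zeta_s=1/\cosh((s-t)/h)$, and define $\rho$ by $\Delta(\zeta^2Z)=\zeta^2\Delta Z+\zeta\rho$. The discrete product rule gives
$$|\rho_s|\lesssim\zeta_s\{h^{-1}(|\nabla Z_s|+|\nabla Z_{s-1}|)+h^{-2}|Z_s|\}.$$
By (5.1), $\|\nabla Z\|_I\lesssim\ell^{-1}\|Z\|_I+\ell\|\Delta Z\|_I$ on intervals of length $\ell$. Take $\ell$ to be a small constant multiple of $h$, so that $\zeta$ varies by a bounded factor on each interval. Summing over a cover with bounded overlap gives
$$\|\rho\|\le\tfrac12\|\zeta\Delta Z\|+Ch^{-2}\|\zeta Z\|.$$
Now $\langle\zeta^2Z,\mu\rangle=\langle\zeta^2Z,Df_0\rangle+\langle\Delta(\zeta^2Z),e\rangle$. Therefore
$$\langle\zeta^2Z,\mu\rangle+\tfrac12\|\zeta e\|^2\le|\langle\zeta^2Z,Df_0\rangle|+C\big(\|\zeta\tilde u\|+h^{-2}\|\zeta Z\|\big)\|\zeta e\|.$$
The expression in parentheses is $\prec1$. So is the first term on the right, because $h^{5/2}\le T^2$ and $\zeta\lesssim\exp(-L^2)$ at the true kinks.

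Both terms on the left are nonnegative, so both are $\prec1$. The first bounds the number of kinks within $h$ of $t$. By (b), the sum of $|De|$ over that range is then $\prec h^{-3/2}$. Applying (5.1) to $e$ and to $Z$, and (5.3) to $\tilde R$, completes the proof. ∎

### 5.5 Small Jumps of the Filter

Set $\eta=T^{-(1-3\alpha)/5}$. Define a positive semidefinite matrix $B$ by
$$v^\top Bv=h^{3/2}\sum_{0<t-s\le h}\frac{(v_t-v_s)^2}{(t-s)^{5/2}} .$$
This is a squared Sobolev seminorm of order $3/4$. Away from the true kinks, it is much larger than $\|d\|^2$ for small jumps $d$.

**Lemma 5.6.** *Let $f,f'$ be minimizers at the same regular $y$, and suppose that $d=f'-f$ satisfies $\|d\|\le\eta$. Then*
$$\|d\|^2\prec\|d\|_{N_4}^2+\eta^{1/2}\,d^\top Bd .$$

*Proof.* Primes mark the objects belonging to $f'$. Let $W=R-R'$, so that $\Delta W=d$, and put $\theta=\eta^{1/3}h^{3/2}$. Lemma 5.5(b) and (5.1), with $\ell\asymp h\eta^{-2/3}$, give
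$$\|\nabla W\|_\infty\prec\eta^{2/3}h^{1/2}.\tag{5.9}$$

*Step 1: the kinks can be matched.* Split $S\cup S'$ into clusters by cutting at every gap of length at least $\eta^{1/3}h$. Call a cluster *remote* if it is not contained in $N_2$. By Lemma 5.5(c), a remote cluster has $\prec1$ points and diameter $\prec\eta^{1/3}h$. Both $R$ and $R'$ vary by $\prec\theta$ on it.

Since $R$ and $R'$ vanish at the ends of the sample, Lemma 5.5(b,c) puts all kinks at distance $\succ h$ from those ends. Each remote cluster is therefore flanked by two intervals of length at least $\eta^{1/3}h$ on which $d$ is linear. By (5.1), $\lambda|\nabla d|\lesssim\eta^{1/2}h^{3/2}\le\theta$ on them.

Let $\tau$ be the first point of a remote cluster. For $t$ in its span, let $n_t$ and $n_t'$ count the points of $S$ and $S'$ in $[\tau,t]$. Summing the identities $\lambda\mu=R$ on $S$ and $\lambda\mu'=R'$ on $S'$ yields
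$$\big|\lambda\nabla d_t-(n_t'R'_\tau-n_tR_\tau)\big|\prec\theta.\tag{5.10}$$
At the last point, (5.10) says that the total counts $n,n'$ satisfy $|n'R'_\tau-nR_\tau|\prec\theta$. By Lemma 5.5(b), neither count can be zero, and consequently $|R'_\tau|\succ h^{3/2}$. Since
$$n'R'_\tau-nR_\tau=(n'-n)R'_\tau-nW_\tau,$$
there are two possibilities:
$$n=n'\ \text{ and }\ |W_\tau|\prec\theta,\qquad\text{or}\qquad n\ne n'\ \text{ and }\ |W_\tau|\succ h^{3/2}.$$

We have $W_1=0$. By Lemma 5.5(a), the first remote cluster is at distance $\prec h$ from date 1, and consecutive remote clusters are at distance $\prec h$. Over such a distance $W$ changes by $\prec\theta$, by (5.9). By induction, the first possibility holds at every remote cluster. Errors do not accumulate, because the equality $n=n'$ restores the same bound on $W_\tau$ at each step.

*Step 2: the seminorm controls the displacements.* Let $\mathcal I$ consist of the intervals $[t,\bar t\,]$ between consecutive points of a remote cluster for which $n_t\neq n_t'$. Write $|I|=\bar t-t$. By (5.10) and Step 1, $d$ is linear on each $I\in\mathcal I$, with absolute slope $\succ h^{-3/2}$. Keeping only pairs of dates within the same $I$ gives
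$$d^\top Bd\succ\sum_{I\in\mathcal I}(|I|/h)^{3/2}.\tag{5.11}$$

*Step 3: the displacements control $d$.* Choose $0\le\chi\le1$, equal to zero on $N_2$ and to one outside $N_3$, with $|\nabla\chi|\lesssim h^{-1}$ and $|\Delta\chi|\lesssim h^{-2}$. Define
$$\Lambda^2=\|d\|^2+\lambda^{-1}\sum_S\chi W^2,\qquad\omega_t=h^{-3/2}|W_t|+h^{-1/2}|\nabla W_t|.$$
By Lemma 5.5(a), each date $t$ has a surrounding interval $U_t$ of length $\prec h$ that contains two points of $S\setminus N_3$ at least $h$ apart. Compare $W$ with the line through its values at those points. Since $\Delta W=d$,
$$\omega_t^2\prec\|d\|_{U_t}^2+\lambda^{-1}\sum_{S\cap U_t}\chi W^2.$$
Any window of length $h$ meets $\prec1$ members of $\mathcal I$. Hence
$$\max_t\omega_t\prec\Lambda,\qquad\sum_{I\in\mathcal I}\max_I\omega^2\prec\Lambda^2.\tag{5.12}$$

The normal equations and the identity $R=R'+W$ give
$$\langle\Delta(\chi W),d\rangle+\lambda^{-1}\sum_S\chi W^2=\lambda^{-1}\Big(\sum_{S'}\chi WR'-\sum_S\chi WR'\Big).\tag{5.13}$$
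Only remote clusters contribute to the right side. In each of them the two total counts agree, and $|\nabla(\chi WR')|\prec h^2\omega$. Summation by parts and (5.12) show that the right side is, in absolute value,
$$\prec\sum_{I\in\mathcal I}\frac{|I|}h\max_I\omega\prec\Lambda\Big(\sum_{I\in\mathcal I}(|I|/h)^2\Big)^{1/2}\prec\Lambda\,(d^\top Bd)^{2/3}.$$
The last step uses $\|\cdot\|_2\le\|\cdot\|_{3/2}$ and (5.11).

On the left of (5.13), $\Delta(\chi W)-\chi d$ is supported in $N_4$ and has norm $\prec\Lambda$, by (5.12). Also $\sum(1-\chi)d^2\le\Lambda\|d\|_{N_4}$. We conclude that
$$\|d\|\le\Lambda\prec\|d\|_{N_4}+(d^\top Bd)^{2/3}.$$
If the first term is the larger, we are done. Otherwise $\|d\|^2\le\eta^{1/2}\|d\|^{3/2}\prec\eta^{1/2}d^\top Bd$. ∎

### 5.6 Proof of Proposition 4.3

Let $\mathcal G$ be the intersection of the events in Lemmas 5.2 and 5.3. Let $\mathcal A$ be the set of regular vectors at which any two minimizers are within distance $\eta$.

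Work on $\mathcal G$. Take $t\notin N_1$, $y'\in[y,y^{(t)}]$ and a minimizer $f'$ at $y'$. By Lemmas 5.3 and 5.5(c),
$$\delta\|f'-\hat f\|^2\le Q_y(f')-Q_y(\hat f)\le2(y_t'-y_t)(f_t'-\hat f_t)\prec h^{-1/2}.$$
Thus $\|f'-\hat f\|^2\prec T^{-(1-3\alpha)/2}$, which is smaller than $\eta^2$ by a power of $T$. Hence $y'\in\mathcal A$.

Apply Lemma 5.4 with $\mathcal A_t=\mathcal A$ for $t\notin N_1$ and $\mathcal A_t=\mathbb R^T$ otherwise. By Lemma 5.6 and (5.7), with $e=\hat f-f_0$,
$$\mathbb E[1_{\mathcal G}(\mathrm{CV}-\mathrm{RSS})]\lesssim K+T^{o(1)}\Big(\mathbb E\sum_{N_4}u_te_t+\eta^{1/2}\,\mathbb E\langle u,Be\rangle\Big).\tag{5.14}$$
For the first expectation, use (5.4) on each component of $N_4$ with $w\asymp hK^{-1/4}$. Lemma 5.1 shows that this expectation is $\prec K^{5/8}$.

For the second, let $p_\tau=((t-\tau)_+)_{t\le T}$. Up to an additive constant, which $B$ annihilates,
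$$e=\nabla e_1\,p_1+\sum_{\tau=2}^{T-1}(De)_\tau p_\tau.$$
We have $B=h^{3/2}\sum_{\ell\le h}\ell^{-5/2}\nabla_\ell^\top\nabla_\ell$, where $\nabla_\ell$ takes differences at lag $\ell$. The entries of $\nabla_\ell^\top\nabla_\ell p_\tau$ are at most $\ell$ in absolute value, and they vanish except within $\ell$ of $1$, $\tau$ and $T$. Therefore
$$\|Bp_\tau\|\lesssim h^{3/2}L,\qquad\mathbb E\max_\tau\langle u,Bp_\tau\rangle^2\lesssim h^3L^3.$$
By (5.1) and Lemma 5.1, $|\nabla e_1|+\|De\|_1\lesssim\Gamma K\sqrt L\,h^{-3/2}$. The Cauchy–Schwarz inequality now gives $\mathbb E\langle u,Be\rangle\lesssim KL^2$.

Since $\eta$ is a negative power of $T$, the right side of (5.14) is $O(K)$. The first claim follows from $\mathrm{CV}\ge\mathrm{RSS}$, $\mathbb P(\mathcal G)\to1$ and Markov's inequality. The second follows from $\mathrm{RSS}\le\|u\|^2-V_\kappa$ and Lemma 5.2. ∎

### 5.7 Proof of Theorem 4.1

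Let $f=\hat f_{\rm CV}$, and let $k$ be its number of kinks. By Proposition 4.3, the minimum of CV is at most $\|u\|^2-K$ with probability tending to one. Lemma 2.1, applied at the selected grid point, then gives
$$2\langle u,e\rangle-\|e\|^2\ge K.\tag{5.15}$$
We work on this event, intersected with $\{\Gamma\le C_0\}$.

*Number of kinks.* By (5.2), the left side of (5.15) is at most $C_0^2(k+1)L$. This proves the first claim.

*Growth rates.* By (5.4) and (5.15), $K\lesssim LT/w+\sqrt{Lw}\,\|\nabla e\|_1$. Take $w$ to be a large constant multiple of $LT/K$. Then $\|\nabla e\|_1\gtrsim K^{3/2}/(L\sqrt T)$, which proves the third claim.

*Mean squared error.* Suppose that $\|e\|^2\le K/L^5$, and put $G=\langle u,e\rangle$. Then $K/2\le G\le T^{2/3}$, and (5.2) gives $k\gtrsim GL^4$. Apply (5.4) with $w\asymp T/(GL^3)$. Its first term is $o(G)$, so $\|De\|_1^2\gtrsim G^5L^8/T^3$. This dominates $\|Df_0\|_1^2$. Hence
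$$\|Df\|^2\ge\frac{\|Df\|_1^2}k\gtrsim\frac{G^5L^8}{T^3k}\gtrsim\frac{T^{5\alpha-3}}k.\tag{5.16}$$
We construct a vector with at most $k$ kinks that is smoother than $f$ and fits better. Averaging $q$ consecutive shifts of a vector $v$ multiplies its number of kinks by at most $q$. The second differences of the average have squared norm at most $\|Dv\|_1^2/q$.

First extend $\bar f$ linearly and average $q=\lfloor\min\{k/(2\bar k),\sqrt T\}\rfloor$ of its shifts. The result $\bar f_q$ has at most $k/2$ kinks, and
$$\|\bar f_q-f_0\|^2\lesssim T^{1/5},\qquad\|D\bar f_q\|^2\lesssim T^{-3/2}/k.$$

Next let $m=\lceil GL\rceil$, and take $m$ disjoint blocks of length $\ell=\lfloor T/m\rfloor$. In each block, average $\lfloor k/(6m)\rfloor$ shifts of a tent of half-width $\lfloor\ell/4\rfloor$, and normalize. This gives orthonormal vectors with at most $k/2$ kinks in total. Let $v$ be the projection of $u$ on their span. Then $\|Dv\|^2\lesssim\|v\|^2m^4/(T^3k)$.

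These constructions depend only on $(m,k)$, and $m\ge K$. Take a union bound over the at most $T^2$ possible pairs. With probability tending to one, all of them satisfy
$$m/2\le\|v\|^2\le2m,\qquad|\langle u,\bar f_q-f_0\rangle|\lesssim\sqrt L\,T^{1/10}.$$
Put $f^\circ=\bar f_q+v\in\mathbb F_k$. By (5.16) and $\alpha>3/10$, we have $\|Df^\circ\|=o(\|Df\|)$. Moreover,
$$\|y-f^\circ\|^2\le\|u\|^2-m/3<\|u\|^2-2G\le\|y-f\|^2 .$$
This contradicts the optimality of $f$, whatever penalty was selected. Therefore $\|e\|^2>K/L^5$, which proves the second claim. ∎

## 6 Conclusions

With Gaussian errors and a sufficiently rich grid, LOOCV makes the sparse HP filter report polynomially many kinks for every fixed continuous, piecewise $C^2$ trend. The extra kinks worsen the rate of estimation and deprive the growth rates of any polynomial rate of convergence. The limits of the tuning grid should thus be regarded as part of the estimator.

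We have not proved matching upper bounds, although Section 3 suggests that $1/3$ is the right exponent for the total squared error. Our proof also does not cover grids with $\lambda\le T^2$. The same heuristic predicts about $\lambda_{\max}^{1/6}$ spurious kinks there.

## Appendix: Two Benchmarks

These bounds are standard and are included for comparison.

*Sparse HP filter.* Let $F$ be piecewise linear, so that $f_0\in\mathbb F_{2J}$. Take $\kappa=2J$ and $\lambda\asymp T^2$. Comparison with $f_0$ and (5.2) give $\|e\|^2+\lambda\|D\hat f\|^2=O_P(L)$. Hence $\|De\|_1=O_P(\sqrt L/T)$. Then (5.1), with $\ell\asymp T^{2/3}$, gives $\|e\|_\infty=O_P(T^{-1/3}\sqrt L)$. The same bound holds for $\|\nabla e\|_1$, because $e$ has at most $4J+1$ linear pieces.

*HP filter.* Take $\lambda\asymp T^3$. The $j$-th smallest nonzero eigenvalue of $D^\top D$ is at least of order $(j/T)^4$, so the total variance is $O(T\lambda^{-1/4})=O(T^{1/4})$. The squared bias is at most $\|f-f_0\|^2+\lambda\|Df\|^2$ for any $f$. Choose a centered moving average of the linearly extended $f_0$ over $q\asymp T^{3/4}$ dates. The bound becomes $O((q^3+\lambda/q)\|Df_0\|_1^2)=O(T^{1/4})$.
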